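\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathcal T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The limits of bias correction for small spreads\\ in the Gaussian Roll model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the half-spread $c$ in Roll's model are biased, and recent characteristic function methods cancel the $n^{-1}$ term of this bias. We determine how far such corrections can go when innovations are Gaussian and the return variance has a known bound, normalized to one. We construct an estimator whose bias is exponentially small in $n$ at every positive spread, with leading variance arbitrarily close to Roll's. For small spreads, and under a mild bound on mean square error down to $c=0$, we characterize the attainable bias exponents as functions of the spread. A lower semicontinuous profile $r$ is attainable exactly when $\E r(W_\tau)\leq\E\tau/2$ for every integrable stopping time of a planar Brownian motion. The exponent is measured in units of $nc^4$ for unrestricted estimators. The unit is $2nc^8/3$ for estimators that use only absolute returns, a class containing all functions of the cosine empirical characteristic function. In particular, the exponents $nc^4/2$ and $nc^8/3$ are attainable to leading order, and cannot be raised on an interval of spreads without being lowered elsewhere.
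\end{abstract}

\section{Introduction}\label{sec:intro}
Trading costs often have to be inferred from transaction prices alone. The estimates are then averaged over securities or periods. Averaging reduces their noise but leaves their bias, so the bias matters in its own right.

In the model of \citet{roll1984}, the observed price changes are
\begin{equation}\label{eq:model}
Y_t=c(Q_t-Q_{t-1})+U_t,\qquad t=1,\ldots,n.
\end{equation}
Here $c\geq0$ is the half-spread, the trade directions $Q_0,\ldots,Q_n$ are independent fair signs, and the innovations $U_t\sim N(0,V)$ are independent of each other and of the signs. Both $c$ and $V$ are unknown. Since $\E Y_tY_{t+1}=-c^2$, the squared half-spread has an unbiased estimator. Taking its square root creates a bias, which can be large in short samples \citep{harris1990}.

\citet{rana2026} address this bias with a characteristic function (CF) estimator built from the averages $\widehat\phi(a)=n^{-1}\sum_t\cos(aY_t)$. At a frequency that depends on the unknown parameters, its bias is $O(n^{-2})$. When a pilot of size $m$ selects the frequency, the conditional bias is $O_p(n^{-1}m^{-1/2}+n^{-2})$. The cost in variance can be high: at $V=2c^2$ their leading variance is about $181c^2/n$, against $4.25c^2/n$ for Roll's estimator. They leave open whether their estimator is best at bias reduction within some reasonable class.

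In this article, we answer this question for two classes. One contains all estimators. The other contains all functions of the absolute returns, and hence all functions of $\widehat\phi$. In both, the bias can be made exponentially small without a pilot. At $V=2c^2$, our leading variances are arbitrarily close to $4.25c^2/n$ and $14c^2/n$, respectively.

No estimator has the best exponent at all spreads, since bias at one spread can be traded against bias at another. Our main result describes this tradeoff exactly when the spread is small relative to volatility. Subject to a mild bound on the risk, an exponent profile is attainable if and only if an associated optimal stopping problem for planar Brownian motion has value zero. The criterion is the same for both classes, and only the scale differs.

Section~\ref{sec:model} defines the classes, and Section~\ref{sec:estimator} constructs the estimators. Section~\ref{sec:profiles} states the main result. Section~\ref{sec:examples} evaluates the criterion and derives lower bounds at fixed spreads. Section~\ref{sec:conclusion} concludes. Earlier work and all longer proofs appear in the appendices.

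\section{Model and classes of estimators}\label{sec:model}
We assume that an upper bound on $\Var Y_t=V+2c^2$ is known, and choose the unit of price so that
\[
(c,V)\in\Theta=\{c\geq0,\ V>0,\ V+2c^2\leq1\}.
\]
An estimator is a real Borel function $T$ of the returns, and it may take negative values. Its bias at $c$ and its worst root mean square error are
\[
b(T;c)=\sup_{0<V\leq1-2c^2}|\E_{c,V}T-c|,\qquad
R(T)=\sup_{\Theta}\{\E_{c,V}(T-c)^2\}^{1/2}.
\]

Let $\T_2$ be the class of all estimators, and $\T_4$ the class of functions of $(|Y_1|,\ldots,|Y_n|)$. The two-frequency and marginal GMM estimators of \citet{rana2026} lie in $\T_4$. Their procedures that also use the lag-one autocovariance lie in $\T_2$. The index $p\in\{2,4\}$ of $\T_p$ is the power of $c$ that acts as a regular parameter near zero. Put
\[
I_2=1,\qquad I_4=\tfrac23,\qquad \ell_n=(nI_p)^{-1/(2p)}.
\]
Our variance benchmarks are $\sigma_p^2(c,V)=L_p/(p^2c^{2p-2})$, where
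\[
\begin{aligned}
L_2&=V^2+4Vc^2+5c^4,\\
L_4&=\tfrac32V^4+12V^3c^2+18V^2c^4+8Vc^6+16c^8.
\end{aligned}
\]
Thus $\sigma_2^2$ is Roll's variance coefficient, and $\sigma_4^2$ is the small-frequency limit of the CF variance coefficient in \citet{rana2026}.

The lower bounds come from evaluating the mean of an estimator at complex spreads.

\begin{lemma}\label{lem:continuation}
For every $\varepsilon>0$ there is $\rho>0$ such that the following holds for all $n$. If $T\in\T_p$ and $R(T)<\infty$, then $g(c)=\E_{c,1-2c^2}T$ extends from $[0,\rho)$ to an even holomorphic function on $|c|<\rho$. For $0\leq a\leq|c|<\rho$,
\begin{equation}\label{eq:continuation}
|g(c)|\leq\{R(T)+a\}\exp\bigl\{\tfrac12nI_p|c^p-a^p|^2+\varepsilon n|c|^{2p}\bigr\}.
\end{equation}
\end{lemma}
Appendix~\ref{app:continuation} gives the proof. Taking $a=0$, $c=\ell_n$ and $\varepsilon=1/3$ yields $\ell_n-R(T)\leq eR(T)$. Hence, for large $n$,
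\begin{equation}\label{eq:risk}
R(T)\geq\ell_n/4\qquad\text{for every }T\in\T_p.
\end{equation}
The slow boundary rate $n^{-1/8}$ found by \citet{rana2026} therefore cannot be improved uniformly by adding frequencies.

\section{Estimators with exponentially small bias}\label{sec:estimator}
Write $\alpha=1/p$ and $z=(c/\ell_n)^p$, so that $c=\ell_nz^\alpha$ and $z^2=nI_pc^{2p}\leq n$. We approximate $z^\alpha$ by a polynomial that can be estimated without bias and with small variance.

\subsection{Unbiased estimates of powers}
Fix a block length $m\geq10$, and put $N=\lfloor n/m\rfloor$ and $K=\lfloor n/m^2\rfloor$. Define
\[
X_1=\begin{cases}
\displaystyle-\frac{\ell_n^{-2}}{m-2}\sum_{t=1}^{m-2}Y_tY_{t+1},&p=2,\\[3ex]
\displaystyle\frac{\ell_n^{-4}}4\Bigl\{\frac3{m(m-1)}\sum_{1\leq s\ne t\leq m}Y_s^2Y_t^2-\frac1m\sum_{t=1}^mY_t^4\Bigr\},&p=4.
\end{cases}
\]
Obtain $X_j$ by shifting all dates by $(j-1)m$.

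\begin{lemma}\label{lem:blocks}
The variables $X_1,\ldots,X_N$ are i.i.d., with mean $z$ and variance at most $nI_pL_p/(m-9)$. Moreover, $I_pL_p\leq1+c^p$ on $\Theta$.
\end{lemma}
See Appendix~\ref{app:blocks} for the calculation. Let $\widehat z_k$ be the average of $X_{j_1}\cdots X_{j_k}$ over $j_1<\cdots<j_k$, with $\widehat z_0=1$. For a polynomial $P(x)=\sum_{k\leq K}a_kx^k$, the statistic $\widehat P=\sum_ka_k\widehat z_k$ is unbiased for $P(z)$.

\subsection{Choice of the polynomial}
Fix $0<\theta<1/6$ and $A\geq1$. A \emph{window} is a family $(h_t)_{t>0}$ of entire functions, piecewise constant in $t$, such that
\begin{equation}\label{eq:window}
h_t(0)=1,\qquad |h_t(x+iy)|\leq A\exp\{(1-\theta)y^2/2-\theta x^2\}.
\end{equation}
Given a window, set
\begin{equation}\label{eq:G}
G(x)=x^\alpha+\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{h_t(x+t)}{x+t}\,t^\alpha\,dt,\qquad x\geq0.
\end{equation}
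The second term removes the singularity of $x^\alpha$ at zero, as the next lemma shows. It is proved in Appendix~\ref{app:representation}.

\begin{lemma}\label{lem:representation}
There are $\phi\in(0,\pi/2)$ and $C$, depending only on $(\theta,A)$, and a function $M$ on the pair of rays $\Gamma=\{\arg\omega=\pm\phi\}$, such that
\[
G(x)=G(0)+\int_\Gamma(1-e^{-\omega x})M(\omega)\,d\omega,\qquad
|M(\omega)|\leq C|\omega|^{-1-\alpha}e^{-(1+\theta)|\omega|^2/2}.
\]
\end{lemma}
Define $G_n$ by restricting this integral to $|\omega|\leq\delta\sqrt n$. Let $P_n$ be the Taylor polynomial of $G_n$ of degree $K$ at zero. Our estimator is
\begin{equation}\label{eq:estimator}
T_n=\ell_n\Re\widehat P_n\in\T_p.
\end{equation}

\begin{proposition}\label{prop:construction}
There are positive $m,\delta,\eta,C$, depending only on $(\theta,A)$, such that for $n\geq C$ and all $(c,V)\in\Theta$,
\begin{equation}\label{eq:windowbias}
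|\E T_n-c|\leq C\ell_n\Bigl\{\int_0^\infty|h_t(z+t)|\,t^{\alpha-1}dt+e^{-\eta n}\Bigr\}.
\end{equation}
Also $R(T_n)\leq C\ell_n$, and $\Var T_n\leq(1+\theta)\sigma_p^2(c,V)/n$ whenever $c\geq C\ell_n$.
\end{proposition}
Appendix~\ref{app:construction} gives the proof. The Gaussian window $h_t(\zeta)=e^{-(1-\theta)\zeta^2/2}$, with $\theta\leq\varepsilon$, yields the following result at once.

\begin{theorem}\label{thm:upper}
Let $p\in\{2,4\}$ and $0<\varepsilon<1$. There are $C,\eta>0$ and estimators $T_n\in\T_p$ such that, for $n\geq C$ and all $(c,V)\in\Theta$,
\[
|\E T_n-c|\leq C\ell_n\bigl\{e^{-(1-\varepsilon)nI_pc^{2p}/2}+e^{-\eta n}\bigr\}.
\]
Also $R(T_n)\leq C\ell_n$, and $\Var T_n\leq(1+\varepsilon)\sigma_p^2(c,V)/n$ whenever $c\geq C\ell_n$.
\end{theorem}
These estimators need no knowledge of $(c,V)$ beyond membership in $\Theta$. By \eqref{eq:risk}, their worst-case risk has the best possible order in their class.

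\section{Attainable bias profiles}\label{sec:profiles}
We now ask which other exponents are possible. Choose reference spreads $c_n>0$ with
\begin{equation}\label{eq:regime}
c_n\to0,\qquad \Lambda_n=nI_pc_n^{2p}\to\infty.
\end{equation}
The first limit may be arbitrarily slow. The second says that $c_n/\ell_n\to\infty$, which by \eqref{eq:risk} is necessary for $R(T_n)=o(c_n)$.

A \emph{profile} is a lower semicontinuous function $r:\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,0]$. It is \emph{attainable} in $\T_p$ if there are $T_n\in\T_p$ with
\begin{gather}
R(T_n)\leq c_ne^{o(\Lambda_n)},\label{eq:budget}\\
\limsup_{n\to\infty}\frac1{\Lambda_n}\log\frac{b(T_n;c_nx^{1/p})}{c_n}\leq-r(x)\quad\text{for every }x>0.\label{eq:attain}
\end{gather}
Condition \eqref{eq:budget} is weak. If $\Lambda_n/\log n\to\infty$, it even allows the risk to grow like any power of $n$.

Extend $r$ by zero to the rest of $\mathbb C$. Let $W$ be a planar Brownian motion, whose real and imaginary parts are independent standard Brownian motions. Stopping times may refer to any filtration in which $W$ is Brownian. We call $r$ \emph{feasible} if, for $W_0=0$,
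\begin{equation}\label{eq:feasible}
\E r(W_\tau)\leq\tfrac12\E\tau\qquad\text{for every stopping time with }\E\tau<\infty.
\end{equation}
Imagine a player who pays $1/2$ per unit of time and receives $r(x)$ on stopping at a point $x$ of the positive axis. Feasibility means that this player cannot make an expected profit.

\begin{theorem}\label{thm:main}
Let $p\in\{2,4\}$ and assume \eqref{eq:regime}. A profile is attainable in $\T_p$ if and only if it is feasible.

A feasible profile can be attained with $R(T_n)=o(c_n)$ and
\[
\Var T_n\leq\{1+o(1)\}\,\sigma_p^2(c,V)/n,
\]
uniformly on $\Theta\cap\{c\geq ac_n\}$ for each $a>0$. If $r$ is also bounded and Lipschitz, the same estimators can be chosen so that, uniformly in $0\leq c<1/\sqrt2$,
\begin{equation}\label{eq:uniform}
b(T_n;c)\leq c_n\exp\bigl\{-\Lambda_n\,r\bigl((c/c_n)^p\bigr)+o(\Lambda_n)\bigr\}.
\end{equation}
\end{theorem}

Thus a larger variance, within \eqref{eq:budget}, does not enlarge the set of exponents.

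The proof, in Appendix~\ref{app:main}, runs as follows. The logarithm of the absolute bias is subharmonic in the complex spread, and Lemma~\ref{lem:continuation} bounds it above. It cannot be very negative near zero, because the mean of an estimator is even in $c$ while the target is odd. Following this function along Brownian excursions gives \eqref{eq:feasible}. Conversely, the player's value function supplies a subharmonic weight, from which we build a window.

\section{Examples and lower bounds at fixed spreads}\label{sec:examples}
\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] The profile $\max(0,x)^2/2$ is feasible. No other feasible profile is at least as large everywhere.
\item[(b)] For $\kappa\geq0$, the profile $\kappa\mathbf 1_{(1,\infty)}$ is feasible if and only if $\kappa\leq\pi^2/8$.
\item[(c)] The profile equal to $-\frac12\log|x-1|-\frac14(1-|x-1|^2)$ on $(0,2)$, and to zero elsewhere, is feasible.
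\end{enumerate}
\end{proposition}

Part (a) shows that the exponent of Theorem~\ref{thm:upper} cannot be raised on any interval without a loss elsewhere. Part (c) resembles the bias-neutral frequency, in that it tunes the estimator to one spread. The exponent can then be made arbitrarily large on a sufficiently short interval. Part (b) gives the value of knowing a lower bound on the spread.

\begin{corollary}\label{cor:minimax}
Under \eqref{eq:regime},
\[
\inf_{T\in\T_p:\,R(T)\leq c_n}\ \sup_{c_n\leq c<1/\sqrt2}b(T;c)=c_n\exp\{-(\pi^2/8+o(1))\Lambda_n\}.
\]
\end{corollary}

The last result holds $c$ fixed as $n\to\infty$, as in the bias expansions of \citet{rana2026}.

\begin{theorem}\label{thm:fixed}
Let $T_n\in\T_p$ satisfy $R(T_n)\leq e^{o(n)}$, and put
$\mathcal E(c)=\liminf_n\{-n^{-1}\log b(T_n;c)\}$.
Then $\mathcal E(c)<\infty$ for almost every $c\in(0,1/\sqrt2)$, and
\[
\liminf_{c\downarrow0}\frac{\mathcal E(c)}{I_pc^{2p}}\leq\frac12.
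\]
\end{theorem}
For such estimators, faster than exponential decay is possible only on a null set of spreads. Theorem~\ref{thm:upper} shows that the constant $1/2$ is sharp. The results of this section are proved in Appendix~\ref{app:examples}.

\section{Conclusion}\label{sec:conclusion}
The $O(n^{-2})$ bias at a bias-neutral frequency can be improved to an exponentially small bias, and \eqref{eq:feasible} determines the possible exponents at small spreads. The maximal profile in Proposition~\ref{prop:examples}(a) corresponds to the exponent $nc^4/2$ for unrestricted estimators and $nc^8/3$ for estimators based on absolute returns. The latter therefore need about $3/(2c^4)$ times as many returns to reach the same exponent.

We have not found the exact exponents when the spread is comparable to the volatility. The lower bounds use the risk constraint down to $c=0$. Our estimators may be negative, and the bias bounds do not cover their truncations at zero. Finally, the constants have not been optimized, and we make no claim about performance in short samples.

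\subsection*{AI use statement}
This article, including its proofs, was produced by an AI system. No proof relies on numerical computation.

\appendix

\section{Literature Review}
\citet{harris1990} studies the small-sample bias of Roll's estimator. \citet{hasbrouck2009} gives a Bayesian alternative, and \citet{jahanparvar2023} document volatility-driven bias in several low-frequency measures. \citet{chen2016} introduce empirical CF methods for the spread. Their methods use consecutive returns jointly and so belong to $\T_2$.

The closest work is \citet{rana2026}. The question studied here comes from that paper, as do the polynomials $L_2$ and $L_4$ and the contrast between the rates $n^{-1/4}$ and $n^{-1/8}$ for particular estimators. The second rate is also familiar from Gaussian mixtures with unknown variance \citep{wu2020}. The cited papers on spreads analyse specific procedures and do not bound the bias of arbitrary estimators from below.

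\citet{doss1989} show that, when no unbiased estimator exists, sending the bias to zero forces the variance to diverge. \citet{liu1993} treat singular problems, and \citet{derumigny2023} give quantitative tradeoffs through divergences. \citet{polyanskiy2019} combine duality with complex analysis in functional estimation.

Unbiased estimation of an approximating function follows \citet{lepski1999} and \citet{cai2011}. Our variance formula is the decomposition of \citet{hoeffding1948}. For higher-order bias correction, see \citet{jiao2020} and the $U$-statistic expansions of \citet{chang2026}.

The analytic tools are classical. The duality between subharmonic minorants and Jensen measures \citep{gamelin1978} motivates \eqref{eq:feasible}. Planar Brownian motion was used to find sharp constants by \citet{davis1974}. We also use reflection coupling \citep{lindvall1986} and the construction of entire functions by $L^2$ estimates \citep{hormander1990}.

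\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:continuation}}\label{app:continuation}
\begin{proof}
In each case we write $g(c)=\int\widetilde Tq_c$, where $\widetilde T$ does not depend on $c$ and $q_c$ is even and holomorphic in $c$. For small real $a$, $q_a$ will be a probability density under which $\widetilde T$ has the law of $T$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\int|\widetilde Tq_c|\leq\{R(T)+a\}\Bigl(\int|q_c|^2/q_a\Bigr)^{1/2}.
\end{equation}
The bounds below, at $a=0$, make the left side locally bounded in $c$. Cauchy's formula and Fubini's theorem then show that $g$ is holomorphic. Write $\varphi_s$ for the centered normal density of variance $s$, continued to $\Re s>0$.

\emph{The case $p=4$.} The indicators of $\{Q_t\ne Q_{t-1}\}$ are independent and fair. Given the signs, the $|Y_t|$ are independent, with laws depending only on these indicators. Hence the $|Y_t|$ are distributed as absolute values of i.i.d. draws from
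\[
f_c(x)=\tfrac12\varphi_{1-2c^2}(x)+\tfrac14\varphi_{1-2c^2}(x-2c)+\tfrac14\varphi_{1-2c^2}(x+2c).
\]
Take $q_c=f_c^{\otimes n}$. For small complex $c$ and small real $a$,
\begin{equation}\label{eq:envelope}
|f_c|\leq C\varphi_1^{9/10},\qquad f_a\geq\varphi_1^{11/10}/C.
\end{equation}
The Fourier transform of $f_c$ is
\[
e^{-\xi^2/2}e^{c^2\xi^2}\cos^2(c\xi)=e^{-\xi^2/2}\{1-c^4\xi^4/6+O(c^6)\}.
\]
This identifies the first Taylor coefficients of $f_c$ in $c$. With $H_4(x)=x^4-6x^2+3$, Cauchy's estimates and \eqref{eq:envelope} give
\[
f_c=\varphi_1(1-c^4H_4/6)+O(|c|^6\varphi_1^{9/10}).
\]
We have $\int f_c=1$, and $\int\varphi_1^2H_4^2/f_a\to24$ as $a\to0$ by dominated convergence. Therefore, uniformly in $0\leq a\leq|c|$,
\[
\int\frac{|f_c|^2}{f_a}=1+\int\frac{|f_c-f_a|^2}{f_a}=1+\tfrac23|c^4-a^4|^2+o(|c|^8).
\]
Raising this to the power $n/2$ proves \eqref{eq:continuation}.

\emph{The case $p=2$.} We move a little of the Gaussian noise onto the signs. Let $D$ be the $n\times(n+1)$ difference matrix. Then $DD^{\mathsf T}=2I-J$, where $J$ is the adjacency matrix of a path. Its eigenvalues satisfy $|\mu_j|\leq2$ and $\sum_j\mu_j^2=2(n-1)$. Fix a small $s\in(0,1/8)$, and put
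\[
\nu_c(x)=\tfrac12\varphi_{s-c^2}(x-c)+\tfrac12\varphi_{s-c^2}(x+c).
\]
Let $\gamma_c$ be the centered Gaussian density with covariance $I-c^2J-sDD^{\mathsf T}$, defined as a product in the eigenbasis of $J$. For small real $c$, the returns have the law of $Z+DZ'$, where $Z\sim\gamma_c$ and $Z'\sim\nu_c^{\otimes(n+1)}$ are independent. Indeed, the Gaussian parts have total covariance
\[
I-c^2J-sDD^{\mathsf T}+(s-c^2)DD^{\mathsf T}=(1-2c^2)I.
\]
Take $q_c=\gamma_c\otimes\nu_c^{\otimes(n+1)}$ and $\widetilde T=T(Z+DZ')$.

The Fourier transform of $\nu_c$ is $e^{-s\xi^2/2}\{1+O(c^4)\}$, and \eqref{eq:envelope} holds for $\nu$ with $\varphi_s$ in place of $\varphi_1$. The preceding argument gives $\int|\nu_c|^2/\nu_a\leq1+C_s|c|^8$.

For $s_0>0$ and complex $|\Delta|<1$, direct integration gives
$\int|\varphi_{s_0(1+\Delta)}|^2/\varphi_{s_0}=(1-|\Delta|^2)^{-1/2}$. Thus
\[
\int\frac{|\gamma_c|^2}{\gamma_a}=\prod_j(1-|\Delta_j|^2)^{-1/2},\qquad
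|\Delta_j|\leq\frac{|\mu_j|\,|c^2-a^2|}{1-4s-2a^2}.
\]
For small enough $s$ and $\rho$, the product is at most $\exp\{n|c^2-a^2|^2+\varepsilon n|c|^4\}$. Decrease $\rho$ until $2C_s\rho^4\leq\varepsilon$, and apply \eqref{eq:CS}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
\begin{proof}
For $p=2$, different blocks involve disjoint signs and innovations. The products $Y_tY_{t+1}$ have mean $-c^2$ and variance $V^2+4Vc^2+3c^4$. Their autocovariance is $c^4$ at lag one and zero at larger lags. An average of $m-2$ of them therefore has variance at most $L_2/(m-2)$.

For $p=4$, the $Y_t^2$ are i.i.d. Put $m_2=\E Y_t^2$. Gaussian moments give
\[
3m_2^2-\E Y_t^4=4c^4,\qquad \Var(\tfrac32m_2Y_t^2-\tfrac14Y_t^4)=L_4,
\]
and comparison of coefficients gives $(\Var Y_t^2)^2=(2V^2+8Vc^2+4c^4)^2\leq8L_4$. Splitting $X_1$ into its linear and degenerate parts yields
\[
\Var(\ell_n^4X_1)=\frac{L_4}m+\frac{9(\Var Y_t^2)^2}{8m(m-1)}\leq\frac{(m+8)L_4}{m(m-1)}\leq\frac{L_4}{m-9}.
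\]
Finally, $\ell_n^{-2p}=nI_p$, $L_2=m_2^2+c^4$ and $L_4\leq\frac32m_2^4$, with $m_2\leq1$ on $\Theta$.
\end{proof}

\section{Proofs for the construction}

\subsection{Proof of Lemma~\ref{lem:representation}}\label{app:representation}
\begin{proof}
The transform $F_t(\omega)=(2\pi i)^{-1}\int_{\mathbb R}e^{\omega x}h_t(x)\,dx$ is entire. Moving the line of integration to height $\Im\omega/(1-\theta)$ gives
\[
|F_t(\omega)|\leq C\exp\Bigl\{\frac{(\Re\omega)^2}{4\theta}-\frac{(\Im\omega)^2}{2(1-\theta)}\Bigr\}.
\]
Choose $\phi$ so close to $\pi/2$ that this is at most $Ce^{-(1+\theta)|\omega|^2/2}$ for $\phi\leq|\arg\omega|\leq\pi/2$. Orient $\Gamma$ upward. Fourier inversion and rotation of the contour give $h_t(x)=\int_\Gamma e^{-\omega x}F_t(\omega)\,d\omega$.

Let $\widetilde F_t(\omega)$ be the integral of $F_t$ from $\omega$ to infinity along its ray. It obeys the same Gaussian bound. Since $h_t(0)=1$, Fubini's theorem gives
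\[
\frac{1-h_t(x)}x=\int_\Gamma e^{-\omega x}\widetilde F_t(\omega)\,d\omega,\qquad x>0.
\]
Put $k_\alpha=\sin(\pi\alpha)/\pi$. The identity $x^\alpha=k_\alpha\int_0^\infty\{t^{-1}-(x+t)^{-1}\}t^\alpha dt$ turns \eqref{eq:G} into
\[
G(x)-G(0)=k_\alpha\int_0^\infty\Bigl\{\frac{1-h_t(t)}t-\frac{1-h_t(x+t)}{x+t}\Bigr\}t^\alpha dt.
\]
The claim follows with $M(\omega)=k_\alpha\int_0^\infty t^\alpha e^{-\omega t}\widetilde F_t(\omega)\,dt$. The interchange of integrals is justified by $|1-e^{-\omega x}|\leq|\omega|x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:construction}}\label{app:construction}
\begin{proof}
Put $v=(1+\theta/4)I_pL_p$, so that $0<v\leq2$. By Lemma~\ref{lem:blocks}, we can fix $m$ so that $\Var X_1/(N-K)\leq v$ on $\Theta$ for all large $n$. For entire $f$ and $j=1,2$, define the seminorms
\[
[f]_j=\Bigl\{\sum_{k\geq j}|f^{(k)}(z)|^2v^k/k!\Bigr\}^{1/2}.
\]
Products of the centered variables $X_i-z$ over distinct index sets are orthogonal. Expanding $\widehat P$ in these products gives, for $\deg P\leq K$,
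\begin{equation}\label{eq:hoeffding}
\E|\widehat P-P(z)|^2=\sum_{k=1}^K\frac{|P^{(k)}(z)|^2(\Var X_1)^k}{k!\,N(N-1)\cdots(N-k+1)}\leq[P]_1^2.
\end{equation}

\emph{Truncation errors.} Lemma~\ref{lem:representation} gives $|G_n-G|+|G_n'-G'|\leq Ce^{-\delta^2n/2}$ on $[0,\infty)$. For a monomial, the bound $k!\leq j^k$ for $k\leq j$ gives
\[
[x^j]_1\leq\sum_{k=1}^j\binom jk z^{j-k}(jv)^{k/2}\leq j\sqrt{jv}\,(z+\sqrt{jv})^{j-1}.
\]
If $j>K\geq1$, then $z\leq\sqrt n\leq m\sqrt j$ and $z+\sqrt{jv}\leq2m\sqrt j$. For $|\omega|\leq\delta\sqrt n$, the inequality $j!\geq(j/e)^j$ now yields
\[
\frac{|\omega|^j}{j!}\bigl(z^j+v^{-1/2}[x^j]_1\bigr)\leq|\omega|(m+j)e^j(2\delta m^2)^{j-1}\leq|\omega|e^{-j},
\]
provided $\delta$ is small in terms of $m$. Sum over $j>K$ and integrate against $|M|$ to get
\begin{equation}\label{eq:truncation}
|P_n(z)-G_n(z)|+v^{-1/2}[P_n-G_n]_1\leq Ce^{-K}.
\end{equation}
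Since $\E T_n=\ell_n\Re P_n(z)$, these bounds and \eqref{eq:G} prove \eqref{eq:windowbias}. By \eqref{eq:window}, the bias is at most $C\ell_n$ on $\Theta$.

\emph{Variance.} Require also $\delta\leq(\cos\phi)/4$. Let $\omega\in\Gamma$ have modulus $s\leq\delta\sqrt n$. Then $c^ps\leq2\delta z$, and $v\leq(1+\theta/4)(1+c^p)$ gives
\[
\begin{aligned}
[e^{-\omega x}]_j&\leq(vs^2)^{j/2}\exp\{vs^2/2-zs\cos\phi\}\\
&\leq(vs^2)^{j/2}\exp\{(1+\theta/4)s^2/2-\tfrac12zs\cos\phi\}.
\end{aligned}
\]
By Minkowski's inequality, for $j=1,2$,
\[
[G_n]_j\leq Cv^{j/2}\int_0^\infty s^{j-1-\alpha}e^{-3\theta s^2/8-(zs\cos\phi)/2}ds\leq Cv^{j/2}(1+z)^{\alpha-j}.
\]
The case $j=1$, with \eqref{eq:hoeffding} and \eqref{eq:truncation}, proves $R(T_n)\leq C\ell_n$.

For $z\geq1$, differentiate \eqref{eq:G} and bound $h_t'$ by Cauchy's estimate. This gives $G'(z)=\alpha z^{\alpha-1}+O(e^{-\theta z^2/2})$. Since $z\leq\sqrt n$, all the exponentially small errors are $O(z^{\alpha-2})$. Hence
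\[
[P_n]_1\leq\sqrt v\,|G_n'(z)|+[G_n]_2+C\sqrt v\,e^{-K}\leq\sqrt v\,\alpha z^{\alpha-1}(1+C/z).
\]
Finally, $\ell_n^2v\alpha^2z^{2\alpha-2}=(1+\theta/4)\sigma_p^2/n$. The variance bound follows once $z$ exceeds a constant.
\end{proof}

\section{Proof of the characterization}\label{app:main}

\subsection{Standard tools}
We use four facts.

\emph{Upper limits.} Suppose subharmonic functions on a domain are locally uniformly bounded above. The upper semicontinuous regularization of their upper limit is subharmonic or identically $-\infty$, and it equals the upper limit outside a polar set \citep[Section~3.4]{ransford1995}. A subharmonic function that is not identically $-\infty$ is finite outside a polar set. Polar sets have zero length, and Brownian motion almost surely avoids them at positive times.

\emph{Optional stopping.} If $S$ is subharmonic and $W$ stays in a compact subset of its domain until the bounded time $\tau$, then $S(W_0)\leq\E S(W_\tau)$. This follows from It\^o's formula and mollification.

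\emph{H\"ormander's estimate.} If $\psi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-\psi}<\infty$, then $\bar\partial s=q$ has a solution with
$\int|s|^2e^{-\psi}(1+|\zeta|^2)^{-2}\leq\int|q|^2e^{-\psi}$ \citep[Theorem~4.4.2]{hormander1990}. The integrals are with respect to area.

\emph{Reflection.} Let $W$ start at $x+iy$. Let $W'$ be its mirror image in the horizontal line at height $y/2$ until $W$ meets that line, and let $W'=W$ afterwards. Then $W'$ is a Brownian motion from $x$ with the same real part. The path $W$ must meet the mirror before it reaches the real axis. Consequently
\begin{equation}\label{eq:mirror}
r(W_t')\geq r(W_t)\quad\text{for all }t,
\end{equation}
whenever $r\geq0$ vanishes off the real axis.

It is enough to verify \eqref{eq:feasible} for bounded stopping times, since $\E[r(W_\tau);\tau\leq t]\leq\E r(W_{\tau\wedge t})$.

\subsection{Proof of Theorem~\ref{thm:main}: necessity}
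Write $d(\zeta)$ for the distance from $\zeta$ to $[0,\infty)$.

\begin{lemma}\label{lem:necessity}
Let $S$ be subharmonic on $\mathbb C$, with $S(0)=0$ and $S(u)\leq d(u^p)^2/2$. Suppose a profile $r$ satisfies $S(u)\leq-r(u^p)$ for all $u>0$ outside a polar set. Then $r$ is feasible.
\end{lemma}
\begin{proof}
Redefine $r$ to be zero on the image of the exceptional set. This does not change $\E r(W_\tau)$, and below we need only that $r$ is nonnegative, Borel and supported on the positive axis. The function $S_1(\zeta)=S(\zeta^{1/p})$ is subharmonic off $(-\infty,0]$, and
\begin{equation}\label{eq:obstacle}
S_1(\zeta)\leq\tfrac12(\Im\zeta)^2-r(\zeta)\qquad(\Re\zeta\geq0,\ \zeta\ne0).
\end{equation}

In the domain $\{|u|<3a\}\setminus[a,2a]$, the harmonic measure of the slit at zero is a constant $\omega_0>0$ independent of $a$. The maximum principle gives
\[
0=S(0)\leq\omega_0\max_{[a,2a]}S+(3a)^{2p}/2.
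\]
Hence there are arbitrarily small $x>0$ with $S_1(x)\geq-Cx^2$. Fix one.

Let $W_0=0$ and $\tau\leq t_0$. Let $\sigma_1<\sigma_1'<\sigma_2<\cdots$ be the successive times at which $\Re W$ reaches $x$, then $0$, then $x$, and so on. Put $\tau_j=\tau\wedge\sigma_j'$ and condition on $\{\sigma_j\leq\tau\}$. Reflect the path after $\sigma_j$ to obtain a Brownian motion $W'$ starting from the real point $x$.

Until $\tau_j$, the path $W'$ stays in the closed right half-plane and almost surely avoids zero. Apply optional stopping, first localized to annuli. The localization can be removed by Fatou's lemma, because $\sup_{t\leq\tau_j}(\Im W'_t)^2$ is integrable. By \eqref{eq:obstacle}, Wald's identity and \eqref{eq:mirror},
\[
-Cx^2\leq\E[S_1(W'_{\tau_j})\mid\sigma_j\leq\tau]
\leq\E[\tfrac12(\tau_j-\sigma_j)-r(W_{\tau_j})\mid\sigma_j\leq\tau].
\]
If $\Re W_\tau\geq x$, then $\sigma_j\leq\tau<\sigma_j'$ for some $j$. Summing over $j$ and using Doob's upcrossing inequality gives
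\[
\E[r(W_\tau);\Re W_\tau\geq x]-\tfrac12\E\tau\leq Cx^2\sum_j\Pr(\sigma_j\leq t_0)\leq Cx\sqrt{t_0}.
\]
Let $x\downarrow0$ along the chosen values.
\end{proof}

Now suppose \eqref{eq:budget} and \eqref{eq:attain} hold. Let $g_n$ be the function in Lemma~\ref{lem:continuation} for $T_n$, and set
\[
\beta_n(u)=g_n(c_nu)/c_n-u,\qquad S_n=\Lambda_n^{-1}\log|\beta_n|.
\]
The $S_n$ are subharmonic on discs that exhaust $\mathbb C$. Apply \eqref{eq:continuation} with $a^p=c_n^p\max(0,\Re u^p)$. Since $c_n\to0$, we may take $\varepsilon$ arbitrarily small. Thus $S_n(u)\leq d(u^p)^2/2+o(1)$, locally uniformly.

Evenness of $g_n$ gives $\beta_n(u)-\beta_n(-u)=-2u$, so
\begin{equation}\label{eq:odd}
\max\{S_n(u),S_n(-u)\}\geq\Lambda_n^{-1}\log|u|\to0\qquad(u\ne0).
\end{equation}
The regularized upper limit $S$ therefore satisfies $S(0)=0$ and $S(u)\leq d(u^p)^2/2$. By \eqref{eq:attain}, $S(u)\leq-r(u^p)$ for $u>0$ outside a polar set. Lemma~\ref{lem:necessity} shows that $r$ is feasible. The same argument applies along any subsequence of sample sizes.\qed

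\subsection{Proof of Theorem~\ref{thm:main}: sufficiency}
\begin{lemma}\label{lem:value}
Let $r$ be a bounded Lipschitz feasible profile. There is a bounded, uniformly continuous $w\geq r$ on $\mathbb C$ that vanishes on $\{\Re\zeta\leq0\}$, and for which $\frac12(\Im\zeta)^2-w(\zeta)$ is subharmonic.
\end{lemma}
\begin{proof}
Let $w(\zeta)=\sup_\tau\E_\zeta\{r(W_\tau)-\tau/2\}$, where $W_0=\zeta$ and $\E\tau<\infty$. Then $r\leq w\leq\sup r$. From the left half-plane, no reward is available before the imaginary axis is reached. From that axis, \eqref{eq:mirror} and feasibility rule out a positive payoff. Hence $w=0$ on $\{\Re\zeta\leq0\}$.

Let $\sigma$ be the exit time from $\{0<|\Im\zeta|<1\}$, and put
\[
\widetilde r(\zeta)=\max\bigl[0,\E_\zeta\{r(W_\sigma)-\sigma/2\}\bigr].
\]
In each strip, $\E_\zeta r(W_\sigma)$ is the bounded harmonic extension of uniformly continuous boundary data, and $\E_\zeta\sigma=|\Im\zeta|(1-|\Im\zeta|)$. So $\widetilde r$ is uniformly continuous on $\mathbb C$.

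The reward $\widetilde r$ has the same value function $w$. Indeed, $\widetilde r\geq r$, and a player can earn $\widetilde r$ in expectation by either stopping or continuing until $\sigma$. Translating stopping rules now shows that $w$ is uniformly continuous.

Finally, run $W$ from $\zeta$ to the circle of radius $a$ about $\zeta$, at expected cost $a^2/4$. Split the circle into short arcs, and continue with one nearly optimal rule on each arc. This shows that $w(\zeta)$ is at least the circle mean of $w$ minus $a^2/4$. The circle mean of $\frac12(\Im\zeta)^2$ exceeds its central value by exactly $a^2/4$, which proves subharmonicity.
\end{proof}

First let $r$ be feasible, bounded and Lipschitz, and fix $\theta\in(0,1/6)$. For integers $j\geq0$, put
\[
\psi_j(\zeta)=(1-6\theta)\Bigl\{(\Im\zeta)^2-2\Lambda_n\,w\Bigl(\frac{\zeta-j-1}{\sqrt{\Lambda_n}}\Bigr)\Bigr\}.
\]
This function is subharmonic, and it is nonnegative on the unit disc. Fix a smooth $\chi$ supported in that disc and equal to one near zero. Solve $\bar\partial s_j=(\bar\partial\chi)/\zeta$ by H\"ormander's estimate with weight $\psi_j$. Then $f_j=\chi-\zeta s_j$ is entire, $f_j(0)=1$, and
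\[
\int|f_j|^2e^{-\psi_j}(1+|\zeta|^2)^{-3}\leq C
\]
for an absolute constant $C$. The mean value inequality gives
\begin{equation}\label{eq:pointwise}
|f_j(\zeta)|\leq C(1+|\zeta|)^3\exp\Bigl\{\tfrac12\sup_{|\zeta'-\zeta|\leq1}\psi_j(\zeta')\Bigr\}.
\end{equation}

Set $h_t(\zeta)=f_{\lfloor t\rfloor}(\zeta)e^{-2\theta\zeta^2}$. Since $w\geq0$, for $\zeta=x+iy$ we have
\[
|h_t(\zeta)|\leq C(1+|\zeta|)^3\exp\{\tfrac12(1-6\theta)(|y|+1)^2+2\theta y^2-2\theta x^2\}.
\]
So \eqref{eq:window} holds with $A$ depending only on $\theta$.

Let $\varpi$ be the modulus of continuity of $w$. If $|\zeta'-z-t|\leq1$, then $\zeta'-\lfloor t\rfloor-1$ is within distance $2$ of $z$. Also $z/\sqrt{\Lambda_n}=(c/c_n)^p$. Thus \eqref{eq:pointwise} and $w\geq r$ give
\[
|h_t(z+t)|\leq C_\theta e^{-\theta t^2}\exp\bigl\{-(1-6\theta)\Lambda_nr\bigl((c/c_n)^p\bigr)+\Lambda_n\varpi(2/\sqrt{\Lambda_n})\bigr\}.
\]
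Apply Proposition~\ref{prop:construction}, whose constants depend only on $\theta$ here. By \eqref{eq:regime}, $\ell_n=o(c_n)$ and $\Lambda_n=o(n)$. As $r$ is bounded, the term $e^{-\eta n}$ is negligible. We obtain \eqref{eq:uniform} with $(1-6\theta)r$ in place of $r$. We also obtain $R(T_n)=o(c_n)$, and the variance bound with factor $1+\theta$.

For a general feasible profile, use
\[
r_k(x)=\min\Bigl[k,\ \inf_{x'\in\mathbb R}\{r(x')+k|x-x'|\}\Bigr].
\]
These are bounded Lipschitz feasible profiles. They increase to $r$ by lower semicontinuity, and they equal $r$ for large $k$ if $r$ is bounded and Lipschitz. Apply the construction to $r_k$ with $\theta=1/(k+6)$, and let $k=k_n\to\infty$ slowly enough. This proves all the remaining claims.\qed

\section{Proofs for the examples and fixed spreads}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
(a) Feasibility follows from $\E(\Re W_\tau)^2=\E\tau$. By lower semicontinuity, any larger profile satisfies $r(x)\geq x^2/2+\gamma\mathbf 1_J(x)$ on $(0,\infty)$, for some $\gamma>0$ and some open interval $J\subset(0,\infty)$. We construct a profitable rule for such an $r$.

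Fix $0<\vartheta\leq\pi/4$ and put $l(x+iy)=x\cos\vartheta-y\sin\vartheta$. Start at $\zeta$ in the sector $\{y>0,\ l>0\}$, and let $\sigma$ be its exit time. Its mean is at most $l(\zeta)\Im\zeta/\sin\vartheta$, because $l(W_t)\Im W_t+t\sin\vartheta$ is a martingale. Now $l$ vanishes on the slanted side, and $l(x)^2\leq x^2$ on the real side. Wald's identity for $l(W)$ gives
\begin{equation}\label{eq:sector}
\E_\zeta\{r(W_\sigma)-\sigma/2\}\geq\tfrac12l(\zeta)^2+\gamma\Pr{}_\zeta(W_\sigma\in J).
\end{equation}
On the square $[3,4]+i[1,2]$, the last probability is bounded below by a positive constant independent of $\vartheta$.

Start at zero, and let $\sigma_0$ be the minimum of $1$ and the first time that $\Re W=-\varepsilon$, where $0<\varepsilon<1$. By the reflection principle, $W_{\sigma_0}$ lies in that square with probability at least a constant times $\varepsilon$. If $W_{\sigma_0}$ is in the sector or its complex conjugate, continue until the exit. Otherwise stop. By \eqref{eq:sector} and Fatou's lemma, the lower limit of the payoff as $\vartheta\downarrow0$ is at least
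\[
\tfrac12\E\max(0,\Re W_{\sigma_0})^2+\gamma'\varepsilon-\tfrac12\E(\Re W_{\sigma_0})^2\geq\gamma'\varepsilon-\varepsilon^2/2,
\]
where $\gamma'>0$ does not depend on $\varepsilon$. This is positive for small $\varepsilon$.

(b) On $\Re\lambda>0$, take the branch of $\arctan(1/\lambda)$ that vanishes at infinity, and put
\[
\Psi(\lambda)=\tfrac12\{(1+\lambda^2)\arctan(1/\lambda)+\lambda\}-\tfrac\pi4,\qquad
\Psi'(\lambda)=\lambda\arctan(1/\lambda).
\]
The function $\Psi$ is continuous on the closed half-plane, with $\Re\Psi(iy)=-\frac\pi4\min(y^2,1)$. Also $\Psi(\lambda)=\frac\pi4\lambda^2+O(\lambda^3)$ at zero, and $\Psi(\lambda)-\lambda\to-\pi/4$ at infinity.

Consider the entire functions $f_k(\zeta)=\int_{-i}^ie^{k\{\Psi(\lambda)-\lambda\zeta\}}d\lambda$. They satisfy $|f_k(x+iy)|\leq2e^{ky^2/\pi}$, and $\sqrt k\,|f_k(0)|\to2$ by dominated convergence. For $x\geq1$, deform the path so that it runs down the imaginary axis from $-i$, around a large semicircle in the right half-plane, and back down to $i$. This gives $|f_k(x)|\leq C_\varepsilon e^{-k(\pi/4-\varepsilon)}$ for every $\varepsilon>0$.

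For bounded $\tau$, optional stopping and Fatou's lemma give $\log|f_k(0)|\leq\E\log|f_k(W_\tau)|$. Divide by $k$, let $k\to\infty$, and then let $\varepsilon\to0$:
\[
0\leq\frac{\E\tau}\pi-\frac\pi4\Pr\{W_\tau\in[1,\infty)\}.
\]
Thus $\kappa=\pi^2/8$ is feasible.

For the converse, note that $\Psi'(iy)$ is real and greater than one for $|y|>1$, and $\Im\Psi'(iy)=\pi y/2$ for $|y|<1$. The formula $\Psi'(\lambda)=\frac\lambda{2i}\log\frac{\lambda+i}{\lambda-i}$ shows that $\Im\Psi'$ is bounded. Let $Z$ be a Brownian motion from $a>0$, stopped on the imaginary axis. Its exit height is Cauchy with scale $a$. By conformal invariance, $\{\Psi'(Z)-\Psi'(a)\}/\{1-\Psi'(a)\}$ is a time change of a Brownian motion $W$ from zero, stopped at a time $\tau$. Boundedness of the imaginary part gives $\E\tau=\E(\Im W_\tau)^2$. As $a\downarrow0$,
\[
\begin{aligned}
\Pr\{W_\tau\in(1,\infty)\}&=\frac2\pi\arctan a\sim\frac{2a}\pi,\\
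\E\tau&=\frac{\pi^2/4}{\{1-\Psi'(a)\}^2}\int_{-1}^1\frac{ay^2\,dy}{\pi(a^2+y^2)}\sim\frac{\pi a}2.
\end{aligned}
\]
Hence \eqref{eq:feasible} forces $\kappa\leq\pi^2/8$.

(c) Define $w(\zeta)$ by the same formula on the disc $|\zeta-1|<1$, and by zero outside. It is nonnegative, and it vanishes together with its gradient on the circle. Its distributional Laplacian is the indicator of the disc minus a point mass $\pi$ at $1$. So $\frac12(\Im\zeta)^2-w(\zeta)$ is subharmonic and vanishes at zero. Optional stopping gives $\E r(W_\tau)\leq\E w(W_\tau)\leq\E\tau/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
By Brownian scaling, $(\pi^2a^2/8)\mathbf 1_{(a,\infty)}$ is feasible. For $a<1$, it dominates a bounded Lipschitz profile equal to $\pi^2a^2/8$ on $[1,\infty)$. Apply \eqref{eq:uniform} and let $a\uparrow1$ to get the upper bound. If the lower bound failed, a profile $\kappa\mathbf 1_{(1,\infty)}$ with $\kappa>\pi^2/8$ would be attained along a subsequence. It would then be feasible, contrary to Proposition~\ref{prop:examples}(b).
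\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Fix $V\in(0,1)$. The law of the returns is the average of $N(cDq,VI)$ over sign vectors $q$, and $|Dq|^2\leq4n$. Apply the Cauchy--Schwarz inequality against the law at $(0,V)$. It shows that $\E_{c,V}T_n$ extends to an even entire function of $c$, bounded by $R(T_n)e^{2n|c|^2/V}$.

As in \eqref{eq:odd}, the regularized upper limit of $n^{-1}\log|\E_{c,V}T_n-c|$ is nonnegative at zero. The upper limit is therefore finite outside a polar set. For real $c>0$ with $2c^2\leq1-V$, it is at most $-\mathcal E(c)$. Letting $V\downarrow0$ along a sequence proves the first claim.

For the second, let $S_0$ be the regularized upper limit of $n^{-1}\log|g_n(c)-c|$ near zero, with $g_n$ from Lemma~\ref{lem:continuation}. That lemma and the same evenness argument give
\[
S_0(0)=0,\qquad S_0(c)\leq\tfrac12I_p\,d(c^p)^2+o(|c|^{2p})\quad(c\to0).
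\]
Also $S_0(c)\leq-\mathcal E(c)$ for small $c>0$ outside a polar set.

Suppose $\mathcal E(c)\geq\kappa I_pc^{2p}$ for all small $c>0$, with $\kappa>1/2$. Take the regularized upper limit of $k^{2p}S_0(u/k)/I_p$ as $k\to\infty$. Since countable unions of polar sets are polar, it satisfies the hypotheses of Lemma~\ref{lem:necessity} with $r(x)=\kappa\max(0,x)^2$. This profile would be feasible, contrary to Proposition~\ref{prop:examples}(a).
\end{proof}

\end{document}
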